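\documentclass[orivec,envcountsame]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\sat}{\mathsf{sat}}
\newcommand{\unsat}{\mathsf{unsat}}
\newcommand{\accel}{\mathsf{accel}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\bud}{\mathsf{bud}}
\newcommand{\dep}{\mathsf{dep}}
\newcommand{\lin}{\mathsf{lin}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathbb{N}}

\title{RADCL: Round-Based Acceleration Driven Clause Learning and When It Terminates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
\emph{Acceleration Driven Clause Learning} (ADCL) is a calculus of Frohn and Giesl for linear \emph{Constrained Horn Clauses} (CHCs). Given oracles for satisfiability, redundancy, and exact acceleration, it can refute every unsatisfiable input, but it may diverge.
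We present a variant, RADCL, which needs only these oracles and also handles non-linear CHCs. It refutes every unsatisfiable input under every strategy. On a satisfiable input, its strongest version terminates if and only if proof trees of bounded dimension generate the least model, and then it returns that model. So relative to the oracles, this version terminates on all linear CHC problems.
We also determine exactly when RADCL terminates if it only uses transitive closures, nested at most $h$ times.
Finally, we answer the open question whether ADCL terminates on flattable systems: there is a flattable system with two reachable states that ADCL cannot solve with any strategy.
\end{abstract}

\section{Introduction}

Many program verifiers reduce safety to the satisfiability of \emph{Constrained Horn Clauses} (CHCs). Loops give rise to linear clauses, and procedure calls give rise to non-linear ones. \emph{Acceleration} summarizes arbitrarily many iterations of a loop in one formula. It therefore helps both to find long counterexamples and to describe infinite sets of reachable states.

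The ADCL calculus of Frohn and Giesl \cite{adcl} combines acceleration with a depth-first search for resolution proofs. It is restricted to linear CHCs and assumes oracles for satisfiability, redundancy, and acceleration. Frohn and Giesl prove that ADCL is sound and that every unsatisfiable problem has \emph{some} derivation of $\unsat$ that follows a so-called reasonable strategy. By encoding the Thue--Morse sequence, they also show that reasonable derivations need not terminate \cite[Thms.~12, 15, 18]{adcl}. They ask whether ADCL terminates on \emph{flattable} systems, whose reachable states can be generated without nested loops \cite[Sect.~5]{adcl}.

\begin{example}\label{ex:lasso}
Let $\Phi_1$ consist of the following clauses over the integers:
\begin{align*}
f&:\ \top\implies\F(0,0) & d&:\ \F(0,X)\implies\F(1,X)\\
a&:\ \F(1,X)\implies\F(2,X+1) & b&:\ \F(2,X)\implies\F(1,X)\\
q&:\ \F(P,X)\land X<0\implies\bot
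\end{align*}
The only run is $d\,a\,b\,a\,b\cdots$, so it would suffice to accelerate $ab$. However, $da$ is also recursive. A reasonable strategy has to merge it into one clause before $b$ is applied. It then learns clauses for $dab$, $daba$, and so on, and never isolates the loop $ab$.
\end{example}

This example motivates \emph{round-based ADCL} (RADCL). Like ADCL, it only accelerates loops that occur on satisfiable resolution sequences, and it prunes redundant sequences. Unlike ADCL, it also learns facts, and it defers the use of learned clauses to the next round of the search. The version RADCL$_h$, for $h\in\NN\cup\{\infty\}$, learns transitive closures and nests them at most $h$ times. The version RADCL$_*$ learns reflexive transitive closures. Relative to the oracles of \cite{adcl}, we prove the following for all CHC problems, linear or not, and all strategies.
\begin{enumerate}
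\item Every version is sound and refutes every unsatisfiable problem. An accelerated refutation of size $s$ that respects the nesting bound guarantees success within $2s$ rounds (Thms.~\ref{thm:sound} and \ref{thm:refute}).
\item RADCL$_*$ terminates on a satisfiable problem if and only if the problem has bounded dimension (Thm.~\ref{thm:dim}). In particular, it terminates on every linear problem.
\item RADCL$_h$ terminates on a satisfiable problem if and only if the problem is \emph{$h$-flattable} (Thm.~\ref{thm:flat}). For linear problems, $1$-flattability is the classical notion. The $\infty$-flattable problems strictly include the union of the flattable ones and those where ADCL can prove satisfiability (Cor.~\ref{cor:strict}).
\end{enumerate}
We also show that a better strategy cannot repair ADCL itself. There is a flattable problem with two reachable states on which no ADCL derivation reaches a verdict (Thm.~\ref{thm:never}).

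Sect.~\ref{sec:prelim} fixes notation and recalls ADCL. Sect.~\ref{sec:radcl} defines and analyzes RADCL, Sect.~\ref{sec:compare} compares the two calculi, and Sect.~\ref{sec:related} discusses related work. Proofs that are only sketched in the text are given in full in the appendix.

\section{Preliminaries}\label{sec:prelim}

As in \cite{adcl}, constraints are interpreted in a fixed model of a many-sorted background theory with equality. We write ``$::$'' for the concatenation of sequences and identify a sequence of length one with its element.

\paragraph{Constrained Horn Clauses} are universally quantified implications
\[
\F_1(\vec X_1)\land\dots\land\F_d(\vec X_d)\land\psi\implies\G(\vec Y)
\]
with uninterpreted predicates $\F_i,\G$ and a quantifier-free \emph{condition} $\psi$, which may contain further variables. The arguments are distinct variables, and terms in argument positions abbreviate equations in $\psi$. We treat $\bot$ as a nullary predicate that only occurs in heads. A clause is a \emph{fact} if $d=0$, a \emph{rule} if $d=1$, and \emph{branching} otherwise. So for us, a linear query is a rule with head $\bot$. A \emph{CHC problem} $\Phi$ is a finite set of clauses. It is \emph{linear} if it has no branching clause. All conditions are conjunctions of literals. This is no restriction, as a clause can be replaced by its finitely many syntactic implicants \cite[Def.~6]{adcl}, which are the clauses that ADCL works with.

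A \emph{proof tree} is a finite tree of ground atoms in which every node follows from its children by an instance of a clause of $\Phi$ whose condition holds. Let $R$ be the set of all roots of proof trees. Then $\Phi$ is satisfiable iff $\bot\notin R$, and in this case $R$ is its least model.

The \emph{dimension} of a leaf is $0$. If $m$ is the largest dimension among the children of a node, then the node has dimension $m$ if just one child attains $m$, and $m+1$ otherwise. Let $R_j$ be the set of roots of proof trees of dimension at most $j$, and let $R_{-1}=\emptyset$. We say that $\Phi$ has \emph{bounded dimension} if $R=R_j$ for some $j$. Proof trees of larger dimension may still exist. For linear problems, $R=R_0$.

For a fact $\alpha$, let $\sem\alpha$ be the set of ground atoms that it yields. For a rule $\rho$, let $\sem\rho$ be the relation between the bodies and heads of its ground instances. A \emph{trace} $\alpha::\sigma$ is a fact followed by a possibly empty sequence of rules. We identify non-empty sequences with their resolvents. Thus $\sem\sigma$ is a composition of relations, and $\sem{\alpha::\sigma}$ is the image of $\sem\alpha$ under $\sem\sigma$. We let $\sem{[\,]}$ be the identity. A clause or sequence $\gamma$ is \emph{feasible} if $\sem\gamma\ne\emptyset$. The \emph{redundancy} relation $\gamma\sqsubseteq\gamma'$ means $\sem\gamma\subseteq\sem{\gamma'}$, and $\sqsubset$ is its strict part.

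\paragraph{Acceleration} applies to \emph{recursive} rules, whose body and head have the same predicate. For such a rule or non-empty sequence of rules $\sigma$, it yields a conjunctive rule $\accel(\sigma)$ with $\sem{\accel(\sigma)}=\sem\sigma^+$, possibly over an extended theory. Following \cite{adcl}, we assume oracles for $\accel$, for feasibility, and for $\sqsubseteq$. They also apply to learned clauses.

\paragraph{ADCL} \cite[Def.~10]{adcl} takes a linear problem $\Phi$. Its states $(\Pi,\tau,\vec B)$ consist of a set of clauses, a sequence of clauses, and a sequence of $|\tau|+1$ \emph{blocking sets}. It starts in $(\Phi,[\,],[\emptyset])$. To \emph{push} a clause means to append it to $\tau$ and to append $\emptyset$ to $\vec B$. To \emph{pop} means to remove the last clause of $\tau$ and the last blocking set, and to add the removed clause to the blocking set that is now last. A clause $\pi\in\Pi$ is \emph{active} if $\tau::\pi$ is feasible and the last blocking set contains no $\pi'$ with $\pi\sqsubseteq\pi'$. The inferences are:
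\begin{itemize}
\item \textsc{Step} pushes an active clause.
\item \textsc{Accelerate} replaces a recursive suffix $\sigma$ of $\tau$ by $\pi=\accel(\sigma)$, replaces the last $|\sigma|$ blocking sets by $\{\pi\}$, and adds $\pi$ to $\Pi$.
\item \textsc{Covered} pops if there are a non-empty suffix $\sigma$ of $\tau$ and $\pi\in\Pi$ with $\sigma\sqsubset\pi$, or with $\sigma\sqsubseteq\pi$ and $|\sigma|>1$.
\item \textsc{Backtrack} pops if no rule is active and $\tau$ does not end with a query.
\item \textsc{Refute} returns $\unsat$ if $\tau$ is a feasible trace with head $\bot$.
\item \textsc{Prove} returns $\sat$ if $\tau=[\,]$ and no fact is active.
\end{itemize}
A \emph{reasonable} strategy \cite[Def.~14]{adcl} starts $\tau$ with a fact, prefers \textsc{Accelerate} to \textsc{Step}, and only accelerates the shortest recursive suffix whose acceleration is not redundant w.r.t.\ a clause of $\Pi$. It also enforces \textsc{Covered} in certain situations, which will not matter here.

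\section{Round-Based Acceleration Driven Clause Learning}\label{sec:radcl}

Sect.~\ref{sec:basics} provides the operations on clauses that RADCL uses. The calculus follows in Sect.~\ref{sec:calculus} and its properties in Sect.~\ref{sec:properties}.

\subsection{Linearization, Unions, and Dominance}\label{sec:basics}

Branching clauses enter the search after all but one of their body atoms have been resolved with known facts.

\begin{definition}[Linearization]
Let $\varphi\in\Phi$ be branching. The \emph{linearization} $\varphi[\alpha_1,\dots,\alpha_{i-1},\Box,\alpha_{i+1},\dots,\alpha_d]$ is the rule obtained by resolving the $j$th body atom of $\varphi$ with the fact $\alpha_j$, for all $j\ne i$. The set $\lin(\Pi)$ consists of $\Pi$ and all linearizations with facts from $\Pi$.
\end{definition}

\begin{example}\label{ex:sum}
With the fact $\top\implies\T(1)$, the clause $\T(X)\land\T(Y)\implies\T(X+Y)$ has the linearization $\T(X)\implies\T(X+1)$. Accelerating it suffices to obtain the least model of these two clauses.
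\end{example}

Although the acceleration oracle only accepts and returns conjunctive clauses, it can be used to form unions.

\begin{lemma}[Unions]\label{lem:union}
For two facts or two rules $\varphi_1,\varphi_2$ with the same predicates, the oracles allow us to compute a conjunctive clause $\varphi$ with $\sem\varphi=\sem{\varphi_1}\cup\sem{\varphi_2}$.
\end{lemma}
\begin{proof}
If one clause is infeasible, take the other. Otherwise rename them apart. Let $\psi_i$ be the condition of $\varphi_i$, and let $\vec U_i$ list the arguments of its body and head. For a fresh predicate $\mathsf S$, accelerate $\mathsf S(\vec U_1,\vec U_2)\implies\mathsf S(\vec U_2,\vec U_1)$. Write the result as $\mathsf S(\vec U_1,\vec U_2)\land\chi\implies\mathsf S(\vec W,\vec W')$, where all variables except $\vec U_1,\vec U_2$ are fresh. The transitive closure of a swap consists of the swap and the identity. Hence values for $\vec U_1,\vec U_2,\vec W$ extend to a model of $\chi$ iff $\vec W=\vec U_1$ or $\vec W=\vec U_2$. Let $\varphi$ have the arguments $\vec W$ and the condition $\psi_1\land\psi_2\land\chi$. As $\psi_1$ and $\psi_2$ are satisfiable and share no variables, $\varphi$ is as required. \qed
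\end{proof}

We use this lemma twice. First, the union of $\accel(\sigma)$ with $\F(\vec X)\implies\F(\vec X)$, where $\F$ is the predicate of $\sigma$, is a conjunctive rule $\accel^*(\sigma)$ for the \emph{reflexive} transitive closure. Second, let $M(\Pi)$ be the union of $\sem\alpha$ over all facts $\alpha$ in a finite set $\Pi$. The oracles can decide whether $M(\Pi)$ is a model of $\Phi$. To do so, merge the facts for each predicate into one fact, check $\bot\notin M(\Pi)$, and perform one redundancy check for each clause of $\Phi$.

In practice, acceleration is often available only for loops of original clauses. To cover this situation, we limit the nesting of accelerations by a parameter $h\in\NN\cup\{\infty\}$. In RADCL$_h$, we let $\acc=\accel$. In RADCL$_*$, we let $\acc=\accel^*$ and $h=\infty$.

\begin{definition}[Dominance]
Every rule carries a \emph{budget}. Rules of $\Phi$ and linearizations have budget $h$. The budget $\bud(\sigma)$ of a non-empty sequence is the least budget of its rules, and $\acc(\sigma)$ has budget $\bud(\sigma)-1$, where $\infty-1=\infty$. We write $\sigma\preceq\sigma'$ if $\sigma\sqsubseteq\sigma'$ and $\bud(\sigma)\le\bud(\sigma')$. On facts, $\preceq$ is $\sqsubseteq$. The strict part of $\preceq$ is $\prec$, and two clauses are \emph{equivalent} if $\preceq$ holds in both directions.
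\end{definition}

For $h=\infty$, dominance is just redundancy.

\subsection{The RADCL Calculus}\label{sec:calculus}

Round $k$ is a depth-first search through traces with at most $k$ rules. It draws its clauses from a fixed set $\Pi$ and collects the clauses that it learns in a set $\Lambda$.

\begin{definition}[State]
A \emph{state} is a tuple $(k,\Pi,\Lambda,\tau,\vec B)$, where $k\ge1$, $\Pi$ and $\Lambda$ are finite sets of facts and rules, $\tau$ is empty or a feasible trace over $\Pi$, and $\vec B$ is a sequence of $|\tau|+1$ subsets of $\Pi$.

A clause $\pi\in\Pi$ is \emph{active} if $\tau::\pi$ is a feasible trace with at most $k$ rules and the last blocking set contains no $\pi'$ with $\pi\preceq\pi'$.

A trace is \emph{covered} if, for some $\pi\in\Pi$, its last clause $\pi'$ satisfies $\pi'\prec\pi$, or it ends with a sequence $\sigma$ of at least two rules such that $\sigma\preceq\pi$.
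\end{definition}

\begin{definition}[RADCL]
Let $\Phi'$ consist of the facts and rules of $\Phi$. A derivation starts in $(1,\lin(\Phi'),\emptyset,[\,],[\emptyset])$. In a state $(k,\Pi,\Lambda,\tau,\vec B)$, any of the following inferences may be applied.
\begin{itemize}
\item \textsc{Step}: Push an active clause.
\item \textsc{Record}: If $\tau\ne[\,]$ and there is no fact $\beta\in\Pi\cup\Lambda$ with $\tau\sqsubseteq\beta$, add the resolvent of $\tau$ to $\Lambda$.
\item \textsc{Accelerate}: If $\sigma$ is a recursive suffix of $\tau$, $\bud(\sigma)\ge1$, and there is no $\pi\in\Pi\cup\Lambda$ with $\acc(\sigma)\preceq\pi$, add $\acc(\sigma)$ to $\Lambda$.
\item \textsc{Covered}: If $\tau$ is covered, pop.
\item \textsc{Backtrack}: If $\tau\ne[\,]$ and none of \textsc{Step}, \textsc{Record}, \textsc{Accelerate}, and \textsc{Refute} applies, pop.
\item \textsc{Restart}: If $\tau=[\,]$ and neither \textsc{Step} nor \textsc{Prove} applies, go to the state $(k+1,\lin(\Pi\cup\Lambda),\emptyset,[\,],[\emptyset])$.
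\item \textsc{Refute}: If $\tau$ has head $\bot$, return $\unsat$.
\item \textsc{Prove}: If $M(\Pi\cup\Lambda)$ is a model of $\Phi$, return $\sat$.
\end{itemize}
\end{definition}

We write $\Pi_k$ for the set $\Pi$ in round $k$. Then $\Pi_k\subseteq\Pi_{k+1}$ and $\lin(\Pi_k)=\Pi_k$. A round is \emph{completed} if it ends with \textsc{Restart}. A derivation is \emph{maximal} if it is infinite or cannot be extended.

Recorded facts provide the candidate model and the side premises of branching clauses. They also let a later round start a trace directly in front of a loop. The sequence $\sigma$ in the definition of covered traces never includes the initial fact. So on such a trace, the start of the loop cannot be absorbed by the path that leads to it.

\begin{example}
Consider RADCL$_1$ on $\Phi_1$ from Ex.~\ref{ex:lasso}. Round 1 records $[f,d]$ as the fact $\alpha=(\top\implies\F(1,0))$. Round 2 visits $[\alpha,a,b]$ and learns
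\[
\pi=(\F(1,X)\land N>0\implies\F(1,X+N)).
\]
The traces $[f]$, $[\alpha]$, $[\alpha,a]$, $[\alpha,\pi]$, and $[\alpha,\pi,a]$ together yield $R$, and the derivation ends with \textsc{Prove} in round 3.
\end{example}

\subsection{Properties of RADCL}\label{sec:properties}

Thms.~\ref{thm:sound}, \ref{thm:normal}, and \ref{thm:refute} hold for all versions of RADCL. No result in this section assumes a particular strategy.

\begin{theorem}[Soundness]\label{thm:sound}
If a derivation returns $\unsat$, then $\Phi$ is unsatisfiable. If it returns $\sat$, then $M(\Pi\cup\Lambda)$ in its last state is the least model of $\Phi$.
\end{theorem}
\begin{proof}
Every fact in $\Pi\cup\Lambda$ yields a subset of $R$, and every rule in $\Pi\cup\Lambda$ maps $R$ into $R$. Indeed, this holds for $\Phi'$ and is preserved by linearization, resolution, and $\acc$. So \textsc{Refute} implies $\bot\in R$. If \textsc{Prove} applies, then $M(\Pi\cup\Lambda)$ is a model contained in $R$ and hence equal to $R$. \qed
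\end{proof}

\begin{theorem}[Normal Forms]\label{thm:normal}
Every maximal derivation returns $\sat$ or $\unsat$, or it completes infinitely many rounds.
\end{theorem}
\begin{proof}
By the side conditions of \textsc{Backtrack} and \textsc{Restart}, some inference applies in every state. It remains to show that each round is finite. A round has only finitely many possible traces. For each of them, \textsc{Record} applies at most once, and \textsc{Accelerate} at most once per suffix. A popped clause stays blocked until the preceding clause is popped, or until the round ends. By induction on its length, each trace is therefore created by \textsc{Step} at most once per round. \qed
\end{proof}

The following expressions describe what resolution and acceleration can derive, independently of any search procedure.

\begin{definition}[Schemes and Flattability]
\emph{Fact schemes} $\alpha$ and \emph{rule schemes} $\rho$ are given by
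\[
\alpha::=\varphi_0\mid\alpha\cdot\rho\qquad\qquad
\rho::=\varphi_1\mid\varphi_2[\alpha,\dots,\Box,\dots,\alpha]\mid\rho\cdot\rho\mid\rho^+
\]
where $\varphi_0$, $\varphi_1$, $\varphi_2$ range over the facts, rules, and branching clauses of $\Phi$, predicates have to match, and $\rho^+$ requires a recursive $\rho$. A scheme denotes the clause obtained by reading ``$\,\cdot$'' as resolution and ``$\,^+$'' as $\accel$. Its \emph{size} $\|\gamma\|$ is the number of occurrences of clauses plus twice the number of occurrences of ``$\,^+$''. The \emph{depth} of a rule scheme is given by
\[
\dep(\varphi_1)=\dep(\varphi_2[\dots])=0,\qquad \dep(\rho^+)=\dep(\rho)+1,
\]
and $\dep(\rho\cdot\rho')=\max(\dep(\rho),\dep(\rho'))$. An \emph{$h$-scheme} is a scheme in which all rule schemes have depth at most $h$. The problem $\Phi$ is \emph{$h$-flattable} if $R=\sem{\alpha_1}\cup\dots\cup\sem{\alpha_n}$ for finitely many fact $h$-schemes $\alpha_i$.
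\end{definition}

A linear problem is $1$-flattable iff there are sequences of rules $w_1,\dots,w_n$ such that all of $R$ is reached from the facts by words in $w_1^*\cdots w_n^*$. This is the usual meaning of \emph{flattable} for a given set of initial states \cite{fast,leroux}.

Every atom of $R$ is yielded by a fact scheme without ``$^+$''. To obtain one from a proof tree, translate a node derived with $\varphi$ into $\varphi$, $\alpha_1\cdot\varphi$, or $\alpha_1\cdot\varphi[\Box,\alpha_2,\dots,\alpha_d]$, where the $\alpha_i$ are the translations of its children.

\begin{theorem}[Refutational Completeness]\label{thm:refute}
If $\Phi$ is unsatisfiable, then every maximal derivation returns $\unsat$. If a fact $h$-scheme of size $s$ yields $\bot$, then this happens in round $2s$ at the latest.
\end{theorem}
\begin{proof}[Sketch]
A completed round explores each short feasible trace or one that dominates it. Hence the subschemes of a feasible scheme are learned from left to right, up to dominance, with one round per clause and two rounds per acceleration. \qed
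\end{proof}

Thms.~\ref{thm:sound} and \ref{thm:normal} and the first claim of Thm.~\ref{thm:refute} remain true if $\acc$ only under-approximates, since their proofs do not use its exactness. The next two theorems do use it.

\begin{theorem}[Termination of RADCL$_h$]\label{thm:flat}
For a satisfiable problem $\Phi$ and $h\in\NN\cup\{\infty\}$, the following are equivalent:
\begin{enumerate}
\item Every maximal RADCL$_h$ derivation returns $\sat$.
\item Some RADCL$_h$ derivation returns $\sat$.
\item $\Phi$ is $h$-flattable.
\end{enumerate}
If schemes of size at most $s\ge1$ witness (3), then at most $2s$ rounds are needed.
\end{theorem}
\begin{proof}[Sketch]
Every learned clause is denoted by an $h$-scheme. Conversely, the argument for Thm.~\ref{thm:refute} shows that the facts of $\Pi_{2s}$ subsume all feasible fact $h$-schemes of size at most $s$. \qed
\end{proof}

On linear problems, RADCL$_1$ only accelerates sequences of original rules, so its oracles are often computable. For a vector addition system, for instance, such a sequence has the form $\F(\vec X)\land\vec X\ge\vec g\implies\F(\vec X+\vec v)$. Its acceleration has the condition $N\ge1\land\vec X\ge\vec g\land\vec X+(N-1)\vec v\ge\vec g$ and the head $\F(\vec X+N\vec v)$. If facts and queries use linear integer arithmetic, then all other checks are sentences of Presburger arithmetic.

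With reflexive closures, the termination criterion no longer depends on the structure of the loops.

\begin{theorem}[Termination of RADCL$_*$]\label{thm:dim}
For a satisfiable problem $\Phi$, the following are equivalent:
\begin{enumerate}
\item Every maximal RADCL$_*$ derivation returns $\sat$.
\item Some RADCL$_*$ derivation returns $\sat$.
\item $\Phi$ has bounded dimension.
\end{enumerate}
\end{theorem}
\begin{proof}[Sketch]
Only linearization increases the dimension, so each learned fact yields a subset of some $R_j$. Conversely, consider an infinite derivation. If the loops $\sigma_1,\dots,\sigma_l$ at one predicate can each be executed from some atom of $R$, then it learns rules that subsume the $\sigma_i^*$. It later learns a rule that subsumes $(\sigma_1^*\cdots\sigma_l^*)^*=(\sigma_1\cup\dots\cup\sigma_l)^*$. By Kleene's construction, it thus summarizes any finite set of rules on $R$. Applying this to the linearizations with facts for $R_{j-1}$ gives finitely many facts for $R_j$. \qed
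\end{proof}

As linear problems satisfy $R=R_0$, Thms.~\ref{thm:sound}, \ref{thm:refute}, and \ref{thm:dim} have the following consequence.

\begin{corollary}[Linear Problems]\label{cor:linear}
Relative to the oracles of ADCL, every maximal RADCL$_*$ derivation for a linear problem is finite and returns the correct verdict. If the problem is satisfiable, it also provides the least model.
\end{corollary}

The bound on the dimension is a real restriction for non-linear problems. For $\top\implies\T(0)$ and $\T(X)\land\T(X)\implies\T(X+1)$, the only proof tree of $\T(n)$ has dimension $n$. So RADCL$_*$ diverges on this problem.

\section{Comparing RADCL with ADCL}\label{sec:compare}

We now turn to the question whether ADCL terminates on flattable systems. For reasonable strategies, Ex.~\ref{ex:lasso} is already a counterexample.

\begin{theorem}[Non-Termination of Reasonable Strategies]\label{thm:lasso}
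The problem $\Phi_1$ is satisfiable and flattable, but its only maximal reasonable ADCL derivation is infinite.
\end{theorem}
\begin{proof}
Let $m_0=\F(0,0),m_1,\dots$ be the pairwise different atoms on the only run, and let $x_n$ be the rule that leads from $m_n$ to $m_{n+1}$. The query never applies, and $d^*(ab)^*a^*$ reaches all $m_n$.

Put $\kappa_1=d$ and $\kappa_{n+1}=\accel([\kappa_n,x_n])$. By induction, each of $a$, $b$, $\kappa_n$, and $[\kappa_n,x_n]$ requires one value for the first argument of $\F$ and produces a different one. So it cannot be repeated and has the same instances as its acceleration. In particular, $\kappa_n$ maps $m_0$ only to $m_n$, and the rules $a,b,\kappa_1,\kappa_2,\dots$ are pairwise incomparable w.r.t.\ $\sqsubseteq$.

A reasonable derivation has to start by pushing $f$ and $d$. Suppose it has reached the trace $[f,\kappa_n]$ with $\Pi=\Phi_1\cup\{\kappa_2,\dots,\kappa_n\}$, where the last blocking set contains at most $\kappa_n$. The only fact yields just $m_0$, and no rule of $\Pi$ maps $m_0$ to $m_{n+1}$. So \textsc{Covered} applies neither to $[f,\kappa_n]$ nor to $[f,\kappa_n,x_n]$. Neither does \textsc{Backtrack}, as the next rule of the run is active. Since $\accel(\kappa_n)$ is redundant, the derivation must push $x_n$, the only active clause. Then $[\kappa_n,x_n]$ is the shortest recursive suffix with a non-redundant acceleration. It must be accelerated, which leads to the same situation for $n+1$. \qed
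\end{proof}

The same effect delays refutations. If the condition of $q$ is changed to $X=c$ for some $c\ge1$, then reasonable ADCL derivations need more than $c$ steps. The scheme $f\cdot d\cdot(a\cdot b)^+\cdot q$ has size $7$, so RADCL$_1$ needs at most $14$ rounds for any $c$.

To treat arbitrary strategies, we need a necessary condition for ADCL to return $\sat$. A trace \emph{refines} a trace $[\pi_0,\dots,\pi_l]$ if it can be cut into non-empty blocks $v_0,\dots,v_l$ with $v_i\sqsubseteq\pi_i$ for all $i$.

\begin{lemma}[Finite Cover]\label{lem:cover}
Suppose that an ADCL derivation for a satisfiable linear problem $\Phi$ returns $\sat$. Then there is a finite set $T$ of traces over its final set of clauses such that every feasible trace over $\Phi$ refines an element of $T$.
\end{lemma}

The proof is in the appendix. For linear $\Phi$, a scheme $\gamma$ is a regular expression over $\Phi$. If $\LL(\gamma)$ is its language, then $\sem\gamma=\bigcup_{w\in\LL(\gamma)}\sem w$, and every word of $\LL(\gamma)$ contains every clause that occurs in $\gamma$. A word is \emph{square-free} if it has no factor $uu$ with non-empty $u$. We use two known facts.
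\begin{enumerate}
\item[(S1)] There are infinitely many square-free words over three letters \cite{thue}.
\item[(S2)] Each $\LL(\gamma)$ contains at most one square-free word \cite[proof of Thm.~18]{adcl}.
\end{enumerate}
Fact (S2) follows by induction on $\gamma$. Factors of square-free words are square-free, so two consecutive iterations of a subscheme would have to be equal and form a square.

\begin{theorem}[Non-Termination of All Strategies]\label{thm:never}
There is a satisfiable linear problem $\Phi_2$ over linear integer arithmetic such that its least model has two atoms, the union of its non-query rules is a transitive relation, and no ADCL derivation returns $\sat$ or $\unsat$.
\end{theorem}

By transitivity, these rules are flattable for \emph{every} set of initial states, even without using a loop.

\begin{proof}
Let $\Phi_2$ consist of the following clauses, where $i\in\{0,1,2\}$:
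\begin{align*}
f&:\ \top\implies\F(0,0,0)\\
a_i&:\ \F(Q,X,Z)\land0\le X\le Z\implies\F(1,X+iZ,3Z)\\
e&:\ \F(Q,X,Z)\land Z\ge1\land Z'\ge1\implies\F(1,X',Z')\\
q&:\ \F(Q,X,Z)\land Z\ge1\implies\bot
\end{align*}
Then $R=\{\F(0,0,0),\F(1,0,0)\}$. So $\Phi_2$ is satisfiable and $\unsat$ cannot be derived. Two steps with $a_i$ or $e$ that start with $Z\ge1$ end with $Q=1$ and $Z\ge1$, so they form an instance of $e$. A step that starts with $Z\le0$ requires $X=Z=0$ and leads to $\F(1,0,0)$, which no further step changes. This proves transitivity.

Assume that ADCL returns $\sat$, and take $T$ from Lemma~\ref{lem:cover}. Every rule in $T$ is denoted by a rule scheme, and we fix one for each. Let $w$ be a square-free word over $\{a_0,a_1,a_2\}$. The trace $f::w$ is feasible, so it refines some $[\pi_0,\dots,\pi_l]\in T$, with blocks $v_0,\dots,v_l$. As ADCL does not learn facts, $\pi_0=f$. Hence $v_0=[f]$, because a longer block would yield $\F(1,0,0)$.

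Let $1\le j\le l$, and let $\rho_j$ be the scheme of $\pi_j$. The block $v_j$ is applicable to $\F(0,0,0)$, so some word of $\LL(\rho_j)$ is applicable to this atom, too. Such a word only contains $a_0,a_1,a_2$. Thus no other clause occurs in $\rho_j$. Now consider the unreachable atom $\F(0,0,1)$. A non-empty word $a_{i_0}\cdots a_{i_{n-1}}$ maps it to exactly one atom, namely
\[
\textstyle\F\bigl(1,\ \sum_{t<n}i_t3^t,\ 3^n\bigr),
\]
and this atom determines the word. So $v_j\sqsubseteq\pi_j$ implies $v_j\in\LL(\rho_j)$. By (S2), $v_j$ is the only square-free word in $\LL(\rho_j)$.

Hence $w$ is determined by an element of the finite set $T$, contradicting (S1). \qed
\end{proof}

\begin{example}\label{ex:digits}
For $r\in\{2,3\}$, let $\Psi_r$ consist of $\top\implies\T(1)$ and the rules $\T(X)\implies\T(rX+i)$ for $0\le i<r$. Different words of rules lead to different atoms. By (S1) and (S2), $\Psi_3$ is not $\infty$-flattable. So RADCL$_*$ solves it and RADCL$_\infty$ does not.

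The problem $\Psi_2$ is not flattable, since a language $w_1^*\cdots w_n^*$ has only polynomially many words of each length. It is $2$-flattable, because its rules $a,b$ satisfy
\[
\{a,b\}^+=a^+\cup b^+\cup(a^+b^+)^+\cup(a^+b^+)^+a^+\cup(b^+a^+)^+\cup(b^+a^+)^+b^+.
\]
\end{example}

\begin{corollary}\label{cor:strict}
RADCL$_\infty$ terminates on every flattable problem and on every problem that ADCL solves with some strategy. It also terminates on a satisfiable linear problem that belongs to neither class.
\end{corollary}
\begin{proof}
Thm.~\ref{thm:refute} handles unsatisfiable problems, and Thm.~\ref{thm:flat} handles satisfiable flattable ones. If ADCL solves a satisfiable problem, then $R=\bigcup_{\tau\in T}\sem\tau$ for the set $T$ of Lemma~\ref{lem:cover}. Each $\tau\in T$ is denoted by a scheme, so Thm.~\ref{thm:flat} applies again. Finally, $\Phi_2\cup\Psi_2$ is $2$-flattable and not flattable. Its two parts use different predicates, so the proof of Thm.~\ref{thm:never} shows that ADCL cannot solve it. \qed
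\end{proof}

\section{Related Work and Conclusion}\label{sec:related}

RADCL adds learned facts, rounds, and a model check to the search of ADCL. With the same oracles, it extends refutational completeness to all derivations and to non-linear CHCs, and it has exact termination criteria.

\subsubsection*{Related Work}

Traces, blocking sets, and pruning by redundancy are taken from ADCL \cite{adcl}, as is the use of square-free words. The non-termination proof in \cite{adcl} lets the system compute a square-free sequence and assumes a reasonable strategy. Thm.~\ref{thm:never} instead exploits that ADCL compares a sequence with one clause at a time, on reachable and unreachable states alike. Frohn and Giesl later combined learning with bounded model checking in ABMC \cite{abmc} and TRL \cite{trl}. TRL may diverge as well, and we know of no exact termination criterion for either method.

Bardin, Finkel, Leroux, and Schnoebelen \cite{fast} showed that a fair enumeration of loops computes the reachable states exactly for flattable systems. By Leroux's theorem \cite{leroux}, these include all vector addition systems with a Presburger-definable reachability set. For linear problems and $h=1$, Thm.~\ref{thm:flat} gives RADCL this known guarantee. It goes further by allowing nested acceleration and branching clauses.

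Weiser, Esen, and R\"ummer \cite{symex} prove that fair unit hyper-resolution with subsumption refutes every unsatisfiable CHC problem, linear or not. When their forward algorithm returns $\sat$, finitely many hyper-resolvents describe the least model. The problem is then $0$-flattable, which excludes even Ex.~\ref{ex:sum}. Closing body atoms with previously derived facts is also used in Spacer \cite{spacer} and, together with certified multi-step relations, by Jiang \cite{jiang}.

Stratifying proof trees by dimension comes from Newtonian program analysis \cite{newton}. Ganty, Iosif, and Kone\v{c}n\'y \cite{gik} combine the closely related notion of index with acceleration to under-approximate procedure summaries. Kafle, Gallagher, and Ganty \cite{kgg} use dimension to decompose CHC problems. The proof of Thm.~\ref{thm:dim} also uses the classical computation of path expressions \cite{tarjan} and the identity behind union-free decompositions of regular languages \cite{unionfree}. Once Lemma~\ref{lem:union} is available, these tools already decide linear problems relative to the oracles. Thm.~\ref{thm:dim} shows that a pruned search through feasible traces achieves this under every strategy, without constructing path expressions or tracking dimensions, and it identifies the exact limit of that search.

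\subsubsection*{Limitations}

Exact nested acceleration is a strong assumption, and for integer arithmetic the three oracles cannot all be computable. So Cor.~\ref{cor:linear} does not conflict with the undecidability of CHC satisfiability. RADCL computes least models, and solvers that use abstraction can succeed where it diverges. Our bounds count rounds, whose cost can grow quickly, and we have not implemented the calculus.

\appendix

\section{Auxiliary Lemmas}

Both lemmas refer to a fixed derivation of any version of RADCL.

\begin{lemma}[Completed Rounds]\label{lem:round}
Suppose that round $k$ is completed, and let $\alpha::\sigma$ be a feasible trace over $\Pi_k$ with $|\sigma|\le k$.
\begin{enumerate}
\item[(a)] Its head is not $\bot$, and $\alpha::\sigma\sqsubseteq\beta$ for a fact $\beta\in\Pi_{k+1}$.
\item[(b)] If $\sigma$ is recursive and $\bud(\sigma)\ge1$, then $\acc(\sigma)\preceq\pi$ for a rule $\pi\in\Pi_{k+1}$.
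\end{enumerate}
\end{lemma}
\begin{proof}
Rewrite $\alpha::\sigma$ as long as possible in one of two ways. Either replace a clause $\pi'$ by some $\pi\in\Pi_k$ with $\pi'\prec\pi$, or replace an infix $\sigma'$ of at least two rules by some $\pi\in\Pi_k$ with $\sigma'\preceq\pi$. This stops, as the second operation shortens the trace and $\Pi_k$ is finite. The result $\mu=[\mu_0,\dots,\mu_l]$ is a feasible trace with $l\le k$ and $\alpha::\sigma\sqsubseteq\mu$. If $\sigma\ne[\,]$, then $l\ge1$ and $\sigma\preceq[\mu_1,\dots,\mu_l]$. Since $\mu$ cannot be rewritten, no trace that is clause-wise equivalent to a non-empty prefix of $\mu$ is covered.

Call $\tau$ \emph{exhausted} if \textsc{Backtrack} or \textsc{Restart} is applied in round $k$ to a state whose fourth component is $\tau$. We show by induction that every prefix of $\mu$ is clause-wise equivalent to an exhausted sequence. The empty sequence is exhausted because the round is completed. Let $j\le l$, and let $\tau$ be exhausted and clause-wise equivalent to $[\mu_0,\dots,\mu_{j-1}]$. Then $\tau::\mu_j$ is a feasible trace with at most $k$ rules. Yet \textsc{Step} was not applicable when $\tau$ was exhausted. So at that time, the last blocking set contained some $\pi\in\Pi_k$ with $\mu_j\preceq\pi$. As $\mu$ cannot be rewritten, $\pi$ is equivalent to $\mu_j$. The clause $\pi$ entered that set when $\tau::\pi$ was popped. This trace is not covered, so it was popped by \textsc{Backtrack} and is exhausted.

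Thus \textsc{Backtrack} was applied to a trace $\alpha'::\sigma'$ that is clause-wise equivalent to $\mu$. At that time, neither \textsc{Refute} nor \textsc{Record} was applicable, which gives (a). In case (b), $\sigma$ is feasible and $\sigma\preceq\sigma'$. Hence $\sigma'$ is recursive, $\bud(\sigma')\ge1$, and $\acc(\sigma)\preceq\acc(\sigma')$. As \textsc{Accelerate} was not applicable, $\acc(\sigma')\preceq\pi$ for some $\pi\in\Pi_{k+1}$. \qed
\end{proof}

\begin{lemma}[Simulation of Schemes]\label{lem:sim}
Let $\gamma$ be an $h$-scheme, let $k\ge\|\gamma\|$, and suppose that round $k'=k+\|\gamma\|$ is reached.
\begin{enumerate}
\item[(a)] If $\gamma$ is a feasible fact scheme, then $\gamma\sqsubseteq\beta'$ for a fact $\beta'\in\Pi_{k'}$.
\item[(b)] Let $\gamma$ be a rule scheme, and let $\beta\in\Pi_k$ be a fact such that $\beta::\gamma$ is feasible. Then $\beta::\gamma\sqsubseteq\beta'$ for a fact $\beta'\in\Pi_{k'}$. Moreover, $\gamma\sqsubseteq\sigma$ for a sequence $\sigma$ of rules from $\Pi_{k'}$ with $1\le|\sigma|\le\|\gamma\|$ and $\bud(\sigma)\ge h-\dep(\gamma)$.
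\end{enumerate}
\end{lemma}
\begin{proof}
We use structural induction on $\gamma$, for all $k$ at once. All rounds before $k'$ are completed.

\emph{Case $\gamma\in\Phi$.} For a fact, take $\beta'=\gamma$. For a rule, take $\sigma=[\gamma]$, and obtain $\beta'$ from Lemma~\ref{lem:round}(a) for $[\beta,\gamma]$ in round $k$.

\emph{Case $\gamma=\varphi[\alpha_1,\dots,\Box,\dots,\alpha_d]$.} Each $\alpha_j$ is feasible and smaller than $\gamma$. By induction, $\alpha_j\sqsubseteq\beta_j$ for a fact $\beta_j\in\Pi_{k'-1}$. The rule $\pi=\varphi[\beta_1,\dots,\Box,\dots,\beta_d]$ belongs to $\Pi_{k'-1}$, has budget $h$, and satisfies $\gamma\sqsubseteq\pi$. Take $\sigma=[\pi]$, and obtain $\beta'$ from Lemma~\ref{lem:round}(a) for $[\beta,\pi]$ in round $k'-1$.

\emph{Case $\gamma=\gamma_1\cdot\gamma_2$.} The induction hypothesis for $\gamma_1$ gives a fact $\beta_1\in\Pi_{k+\|\gamma_1\|}$ with $\gamma_1\sqsubseteq\beta_1$ in case (a) and $\beta::\gamma_1\sqsubseteq\beta_1$ in case (b). So $\beta_1::\gamma_2$ is feasible. The induction hypothesis for $\gamma_2$, $\beta_1$, and $k+\|\gamma_1\|$ gives $\beta'$. In case (b), let $\sigma$ be the concatenation of the sequences for $\gamma_1$ and $\gamma_2$.

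\emph{Case $\gamma=\rho^+$.} As $\beta::\gamma$ is feasible, so is $\beta::\rho$. By induction, $\rho\sqsubseteq\sigma_0$ for a sequence $\sigma_0$ over $\Pi_{k'-2}$ with $1\le|\sigma_0|\le k$ and $\bud(\sigma_0)\ge h-\dep(\rho)\ge1$. It is recursive, since $\rho$ is feasible and recursive. Lemma~\ref{lem:round}(b) for $\beta::\sigma_0$ in round $k'-2$ gives $\pi\in\Pi_{k'-1}$ with $\acc(\sigma_0)\preceq\pi$. Thus $\gamma\sqsubseteq\pi$ and $\bud(\pi)\ge h-\dep(\gamma)$. Take $\sigma=[\pi]$, and obtain $\beta'$ from Lemma~\ref{lem:round}(a) for $[\beta,\pi]$ in round $k'-1$. \qed
\end{proof}

\section{Missing Proofs}

\subsection{Proof of Thm.~\ref{thm:refute}}

If $\Phi$ is unsatisfiable, then some fact scheme without ``$^+$'' yields $\bot$. So it suffices to prove the second claim. If round $2s$ is reached, then Lemma~\ref{lem:sim}(a) with $k=s$ shows that $\Pi_{2s}$ contains a feasible fact with head $\bot$. By Lemma~\ref{lem:round}(a), round $2s$ is not completed. By Thm.~\ref{thm:normal}, the derivation returns a verdict in round $2s$ or earlier. By Thm.~\ref{thm:sound}, this verdict is $\unsat$. \qed

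\subsection{Proof of Thm.~\ref{thm:flat}}

Clearly, (1) implies (2).

Assume (2). By induction on the derivation, each fact in $\Pi\cup\Lambda$ is denoted by a fact $h$-scheme, and each rule is denoted by a rule $h$-scheme $\rho$ such that its budget is $h-\dep(\rho)$. For \textsc{Accelerate}, the condition $\bud(\sigma)\ge1$ ensures that the new depth is at most $h$. By Thm.~\ref{thm:sound}, the finitely many facts of the last state yield exactly $R$. This is (3).

Assume (3), with schemes of size at most $s$. If round $2s$ is reached, then $R\subseteq M(\Pi_{2s})$ by Lemma~\ref{lem:sim}(a). As learned facts only yield atoms of $R$, we have $M(\Pi\cup\Lambda)=R$ throughout this round. So \textsc{Prove} is always applicable in it, and \textsc{Restart} never is. By Thms.~\ref{thm:sound} and \ref{thm:normal}, every maximal derivation returns $\sat$ in round $2s$ or earlier. \qed

\subsection{Proof of Thm.~\ref{thm:dim}}

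Clearly, (1) implies (2).

\paragraph{(2) implies (3).}
Say that a fact has \emph{rank} $j$ if it yields a subset of $R_j$. Say that a rule has rank $j$ if it maps $R_i$ into $R_i$ for all $i\ge j$. Rank $j$ implies rank $j+1$, and the facts and rules of $\Phi$ have rank $0$. Resolution and $\accel^*$ turn clauses of rank $j$ into clauses of rank $j$. A linearization with facts of rank $j$ has rank $j+1$. Indeed, if $i\ge j+1$, one child of a node has dimension at most $i$, and all others have dimension at most $j$, then the node has dimension at most $i$. So the finitely many facts of the last state have a common rank $j$, and $R=R_j$ by Thm.~\ref{thm:sound}.

\paragraph{(3) implies (1).}
By Thms.~\ref{thm:sound} and \ref{thm:normal}, it suffices to rule out a derivation that completes all rounds. Assume there is one, and let $\Pi_\infty=\bigcup_k\Pi_k$. By Lemma~\ref{lem:sim}(a), every atom of $R$ is yielded by a fact of $\Pi_\infty$. Applying Lemma~\ref{lem:round} in a sufficiently late round gives:
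\begin{enumerate}
\item[(F)] Every feasible trace $\tau$ over $\Pi_\infty$ satisfies $\tau\sqsubseteq\beta$ for a fact $\beta\in\Pi_\infty$.
\item[(A)] If a recursive sequence $\sigma$ over $\Pi_\infty$ is applicable to an atom of $R$, then $\accel^*(\sigma)\sqsubseteq\pi$ for a rule $\pi\in\Pi_\infty$.
\end{enumerate}

\emph{Step 1: Closure properties.}
Call a relation $S$ on ground atoms \emph{captured} if there is a finite set $C$ of possibly empty sequences of rules from $\Pi_\infty$ such that every pair $(x,y)\in S$ with $x\in R$ belongs to $\sem\sigma$ for some $\sigma\in C$. The rules of $\Pi_\infty$ map $R$ into $R$, and hence so does every captured relation. It follows that finite unions and compositions of captured relations are captured.

Let $S$ be captured by $C$, and suppose that $S$ only relates atoms with one predicate $\F$. We claim that $S^*$ is captured. Let $\sigma_1,\dots,\sigma_l$ be the non-empty sequences in $C$ that lead from $\F$ to $\F$ and are applicable to some atom of $R$. Every $S$-step that starts in $R$ stays in $R$, and it is either an identity step or belongs to some $\sem{\sigma_i}$. So if $l=0$, then $\{[\,]\}$ captures $S^*$. Otherwise (A) gives rules $\pi_i\in\Pi_\infty$ with $\accel^*(\sigma_i)\sqsubseteq\pi_i$. Each $\sem{\pi_i}$ contains the identity on $\F$-atoms. Thus $\sigma=[\pi_1,\dots,\pi_l]$ is recursive and satisfies $\sigma_i\sqsubseteq\sigma$ for all $i$. In particular, it is applicable to an atom of $R$. By (A), $\accel^*(\sigma)\sqsubseteq\pi$ for some $\pi\in\Pi_\infty$. Then $\{[\,],[\pi]\}$ captures $S^*$.

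\emph{Step 2: Finite sets of rules.}
Let $P\subseteq\Pi_\infty$ be a finite set of rules, and let $\F_1,\dots,\F_n$ be the predicates. Let $S^l_{pq}$ be the union of $\sem\sigma$ over all non-empty sequences $\sigma$ over $P$ that lead from $\F_p$ to $\F_q$ and whose intermediate predicates are among $\F_1,\dots,\F_l$. Each $S^0_{pq}$ is captured. With juxtaposition for composition from left to right, we have
\[
S^l_{pq}=S^{l-1}_{pq}\cup S^{l-1}_{pl}\,\bigl(S^{l-1}_{ll}\bigr)^*\,S^{l-1}_{lq}.
\]
By Step 1, all $S^n_{pq}$ are captured. Hence $S_P=\bigl(\bigcup_{\rho\in P}\sem\rho\bigr)^*$ is captured.

\emph{Step 3: Induction on the dimension.}
We show that for every $j\ge-1$, there is a finite set of facts $A_j\subseteq\Pi_\infty$ with $R_j\subseteq M(A_j)$. Take $A_{-1}=\emptyset$. For $j\ge0$, let $P$ consist of the rules of $\Phi$ and all linearizations with facts from $A_{j-1}$. This is a finite subset of $\Pi_\infty$.

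In a proof tree of dimension at most $j$, walk from the root to a leaf, always choosing a child of maximal dimension. Every child that is not chosen has dimension less than $j$, as its parent would otherwise have dimension greater than $j$. So its atom is in $M(A_{j-1})$. Read from the leaf to the root, the path therefore starts with an atom of $M(\Phi)$ and continues with instances of rules from $P$. Hence $R_j$ is contained in the image of $M(\Phi)$ under $S_P$. By Step 2, this image is contained in the union of $\sem\tau$ for finitely many traces $\tau$ over $\Pi_\infty$. Applying (F) to the feasible ones gives $A_j$.

By (3), $R=R_j$ for some $j$. Choose $k$ with $A_j\subseteq\Pi_k$. Then $M(\Pi\cup\Lambda)=R$ throughout round $k$. So \textsc{Prove} is always applicable and the round is not completed, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}

Refinement is transitive, it is preserved when the same rule is appended to both traces, and it implies $\sqsubseteq$.

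We follow each blocking set of the ADCL derivation through its lifetime and call it a \emph{node}. The initial blocking set is the \emph{root}, and it ends with \textsc{Prove}. Every other node is created by \textsc{Step} or \textsc{Accelerate}. It ends when it is popped or when \textsc{Accelerate} discards it. Its \emph{parent} is the preceding blocking set. If the node $\nu$ has position $i\ge0$ in $\vec B$, then the first $i$ clauses of $\tau$ do not change during its lifetime. We denote this prefix by $\tau_\nu$.

The root is \emph{good}, and another node is good if its parent is good and it is popped by \textsc{Backtrack}. Let $T$ be the set of all $\tau_\nu$ such that $\nu$ is good and $\tau_\nu$ starts with a fact. This set is finite.

\smallskip\noindent
\emph{Claim.} Let $\nu$ be good, let $\pi$ belong to $\Pi$ when $\nu$ ends, and let $\tau_\nu::\pi$ be a feasible trace. Then $\tau_\nu::\pi$ refines an element of $T$.
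\smallskip

We use lexicographic induction on $|\tau_\nu|$ and the number of clauses $\pi''$ in the final set of clauses with $\pi\sqsubset\pi''$. If $\nu$ is the root, then $\pi$ is a fact and $\nu$ ends with \textsc{Prove}. Otherwise $\pi$ is a rule and $\nu$ ends with \textsc{Backtrack}. In both cases $\pi$ is inactive at that time, so $\pi\sqsubseteq\pi'$ for some $\pi'$ in the blocking set $\nu$. There are three ways in which $\pi'$ can have entered $\nu$.
\begin{enumerate}
\item It was inserted by the \textsc{Accelerate} step that created $\nu$. Then $\pi'$ is the last clause of $\tau_\nu$ and $\sem{\pi'}$ is transitive. Thus $[\pi',\pi]\sqsubseteq\pi'$, and $\tau_\nu::\pi$ refines $\tau_\nu\in T$.
\item A child of $\nu$ with the trace $\tau_\nu::\pi'$ was popped by \textsc{Backtrack}. This child is good, and $\tau_\nu::\pi$ refines its trace.
\item Such a child was popped by \textsc{Covered}. Then $\tau_\nu::\pi'=\tau_\mu::\sigma$, where $\mu$ is $\nu$ or an ancestor of $\nu$, and $\sigma\sqsubseteq\pi''$ for a clause $\pi''$ that belonged to $\Pi$ at that time. Moreover, $|\tau_\mu|<|\tau_\nu|$, or $\mu=\nu$ and $\pi\sqsubseteq\pi'\sqsubset\pi''$. The node $\mu$ is good and ends later, so $\pi''$ belongs to $\Pi$ when it ends. As $\tau_\nu::\pi$ is a feasible trace, so is $\tau_\mu::\pi''$, and the former refines the latter. The induction hypothesis for $\mu$ and $\pi''$ finishes this case.
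\end{enumerate}
This proves the claim.

The clauses of $\Phi$ belong to $\Pi$ at all times. So by the claim for the root, every feasible fact of $\Phi$ refines an element of $T$. Now let $\tau::\rho$ be a feasible trace over $\Phi$, where $\tau$ refines $\tau_\nu\in T$ for a good node $\nu$. Then $\tau::\rho$ refines the feasible trace $\tau_\nu::\rho$, which refines an element of $T$ by the claim. The lemma follows by induction on the length of the trace. \qed

\end{document}
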